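\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{An Elementary Proof of Exact Certification\\ under Graph Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers built on personalized PageRank can be certified exactly against an attacker who flips a limited number of edges at each node. This theorem of Bojchevski and G\"unnemann says that a greedy iteration finds the worst perturbation in a number of steps independent of the size of the graph. Its proof draws on average-reward Markov decision processes and on the complexity of value iteration. We give a one-page proof from a single linear identity and the geometric series. It also yields an explicit bound on the number of steps, which is linear in the number of fragile edges for fixed budgets and damping, and we show that linear growth is unavoidable. The accompanying results for a global budget follow from a change of variables.
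\end{abstract}

\section{Introduction}
A few well-chosen edges can change the predictions of a graph neural network \cite{zugner}. A robustness certificate rules out every such attack within a given threat model. Since the attacks are far too many to try, our confidence in a certificate comes from its proof, and that proof should be easy to check.

We study the certificate of Bojchevski and G\"unnemann \cite{bg} for node classifiers whose logits are linear in personalized PageRank. Their main theorem \cite[Proposition~1]{bg} concerns an attacker who controls a set of \emph{fragile} edges, subject to a budget at each node. It states that a greedy algorithm finds an optimal attack in a number of steps that does not depend on the size of the graph. As their proof specifies, the damping factor is fixed, and the bound is weakly polynomial and may depend on the number of fragile edges.

The algorithm only solves linear systems and sorts numbers. Its analysis, however, passes through an ergodic control problem with exponentially many actions \cite{fercoq}, a comparison of policy iteration with value iteration \cite{puterman}, and a bound on value iteration in terms of the input length \cite{hollanders,tseng}. How much of this is needed?

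We show that all three can be dispensed with. The paper contains:
\textbf{1.\ A direct proof} of the theorem, including the polynomial bound, that invokes no result on Markov decision processes (MDPs).
\textbf{2.\ An explicit step count} that involves only the number of fragile edges, the budgets and the damping factor, with a lower bound that matches it in the number of fragile edges.
\textbf{3.\ Short proofs for the global budget} results \cite[Propositions~2 and~3]{bg}, without the auxiliary graph used to derive them.

\section{Related work}
Cs\'aji et al.\ \cite{csaji} optimize the PageRank of one node by a reduction to stochastic shortest paths, and propose a greedy iteration without budgets. Hollanders et al.\ \cite{hollanders} bound its length using Tseng's analysis of value iteration \cite{tseng}. Their bound involves the number of states and the input length. Fercoq et al.\ \cite{fercoq} treat general linear rewards, and give a value iteration whose rate of approximation is independent of the graph. The algorithm with budgets that we analyze is from \cite{bg}, and Schuchardt et al.\ \cite{schuchardt} adapt it to more general perturbation costs. We know of no proof of its step bound other than the one in \cite{bg}.

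Strongly polynomial bounds for Howard's policy iteration \cite{howard} at fixed discount are due to Ye \cite{ye}, with improvements by Hansen et al.\ \cite{hansen} and Scherrer \cite{scherrer}. They show that the error contracts and that each suboptimal action is eventually discarded. We borrow this plan, in Scherrer's maximum-norm form. Our identity is the classical formula for the difference between the values of two policies, written in terms of edge scores. The bounds in these works grow with the number of actions, which here can be exponential. Recently, Asadi et al.\ \cite{asadi} and Zhong and Ye \cite{zhong} overcame the same obstacle for several families of robust MDPs. However, their improvement step maximizes the expected next value exactly. The step in \cite{bg} does not: it amounts to one step of Dinkelbach's method for maximizing a ratio \cite{dinkelbach}. What we add is a two-line comparison that handles this inexact step, and a count over edges in place of actions.

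\section{Background and preliminaries}
Let $G=(\gV,\gE)$ be a directed graph on $N$ nodes with adjacency matrix $A$. For a set $S$ of ordered pairs, $S^i$ is the set of pairs in $S$ with source $i$. Inequalities between vectors hold entrywise, and $\|\cdot\|$ is the maximum norm. The damping factor is $\alpha\in(0,1)$.

\textbf{Topic-sensitive PageRank.}
Let $P$ be the row-stochastic matrix of the walk that moves to a uniformly random out-neighbor. The PageRank vector of a probability vector $z$ is given by $\pi(z)^T=(1-\alpha)z^T(I-\alpha P)^{-1}$. The series $(I-\alpha P)^{-1}=\sum_{t\ge0}\alpha^tP^t$ gives the only fact about $P$ that we will use:
\begin{equation}\label{eq:series}
(I-\alpha P)y=h\ge0
\quad\Longrightarrow\quad
y\ge h\quad\text{and}\quad \|y\|\le\frac{\|h\|}{1-\alpha}.
\end{equation}

\textbf{Graph neural networks.}
We consider classifiers in which the logit of class $c$ at node $t$ is $\pi(\mathbf e_t)^TH_{:,c}$. Here $\mathbf e_t$ is a standard basis vector, and the matrix $H$ is unaffected by the attack. Examples are the variant of PPNP \cite{klicpera} studied in \cite{bg}, label propagation and feature propagation.

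\section{Robustness certificates}
\subsection{Threat model}
The attacker controls a set $\gF\subseteq\gV\times\gV$ of fragile edges, each of which may be present in $G$ or absent. The edges in $\gE\setminus\gF$ are fixed. A \emph{policy} is a set $W\subseteq\gF$ of edges to flip. It produces the graph $G_W=(\gV,\gE\sd W)$, with out-degrees $d_i^W$, transition matrix $P_W$ and PageRank $\pi_W$. Given nonnegative integers $b_i$ and $B$, a policy is \emph{admissible} if $|W^i|\le b_i$ for all $i$ (local budgets) and $|W|\le B$ (global budget). The case $B=|\gF|$ is that of local budgets only.

For PageRank to be defined, we assume that all out-degrees are positive under every admissible policy and under the policy from which the algorithm starts. One fixed outgoing edge per node, as in \cite{bg}, is enough.

\begin{problem}\label{prob}
Given a reward vector $r\in\R^N$ and a probability vector $z$, maximize $r^T\pi_W(z)$ over the admissible policies $W$.
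\end{problem}

For $r=H_{:,c'}-H_{:,c}$ and $z=\mathbf e_t$, the maximum is minus the worst-case margin of class $c$ over class $c'$ at node $t$.

\subsection{Optimizing PageRank with local constraints}
The \emph{value} of a policy is the vector $x^W=(I-\alpha P_W)^{-1}r$. The objective equals $(1-\alpha)z^Tx^W$, so a policy whose value is largest in every coordinate is optimal for all $z$. Algorithm~\ref{alg} is the algorithm of \cite{bg}, with the treatment of ties made explicit.

\begin{proposition}\label{prop:main}
Suppose that there are only local budgets, and put
\[
m=|\gF|,\qquad b=\max_i\min\{b_i,|\gF^i|\},\qquad \kappa=\frac{2b+1}{1-\alpha}.
\]
Algorithm~\ref{alg} stops after at most $m\lceil2\kappa\ln\kappa\rceil+3$ iterations, and its output solves Problem~\ref{prob} for every $z$.
\end{proposition}

\begin{algorithm}[h]
\caption{\textsc{Greedy edge flipping} \cite[Algorithm~1]{bg}}\label{alg}
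\begin{algorithmic}[1]
\REQUIRE Graph $G$, reward $r$, fragile edges $\gF$, budgets $b_i$, any $W_0\subseteq\gF$
\FOR{$k=1,2,\dots$}
\STATE Put $W=W_{k-1}$ and solve $(I-\alpha P_W)x=r$
\STATE Give each $(i,j)\in\gF$ the score $l^W_{ij}=(1-2A_{ij})\big(x_j-\frac{x_i-r_i}{\alpha}\big)$
\STATE For each $i$, let $W_k^i$ consist of the $b_i$ highest-scoring edges of $\gF^i$ with positive score, or all of them if there are fewer; break ties by a fixed order
\STATE \textbf{if} $W_k=W_{k-1}$ \textbf{then return} $W_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The bound does not involve $N$, $|\gE|$ or $r$. For fixed $\alpha$ it is $O(m)$ when the budgets are bounded, and $O(m^2\log m)$ for arbitrary budgets, since $b\le m$. An iteration costs one linear solve and one sort per node, so the running time is polynomial.

\textbf{Challenges and core idea.}
The algorithm need not pick the neighborhood with the best mean value. Take a node with budget $2$ whose only neighbor is fixed and has value $0$, and which may link to two nodes of values $1$ and $10$. The algorithm adds both links and obtains the mean $11/3$, while the second link alone gives $5$. So this is not Howard's rule for the MDP whose actions are neighborhoods, and the usual comparison with value iteration does not apply as it stands. A second difficulty is that a node can have exponentially many neighborhoods.

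Our proof (Sec.~\ref{app:main}) expresses $x^U-x^W$ in terms of the scores of $W$ and draws three conclusions.
(a) Values never decrease, and a fixed point is optimal.
(b) The algorithm maximizes the numerator of a ratio whose denominator, the degree, varies by a factor of at most $2b+1$. Hence every step multiplies the error by at most $1-1/\kappa$.
(c) Every nonzero error lies within a factor $\kappa$ of one of $m$ fixed numbers. A geometrically decreasing sequence soon passes all of them.

\textbf{Certificate for local budget only.}
Let $x^*$ be the final value for the reward $r=H_{:,c'}-H_{:,c}$. The exact worst-case margin of $c$ over $c'$ at node $t$ is $-(1-\alpha)x^*_t$, and the returned graph attains it. One run for each ordered pair of classes therefore gives the exact certificates of all nodes.

\textbf{Dependence on the fragile edges.}
One might hope for a bound that is independent of $m$ as well. No such bound exists, and for fixed $\alpha$ and $b=1$ Proposition~\ref{prop:main} is tight up to a constant factor.

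\begin{proposition}\label{prop:lower}
For every $\alpha\in(0,1)$ and $m\ge1$ there is an instance with $m$ fragile edges and unit local budgets on which Algorithm~\ref{alg}, started from the clean graph, takes $m+1$ iterations.
\end{proposition}

The instance is a path in which each edge becomes attractive only after the previous one has been added. See Sec.~\ref{app:lower}.

\subsection{Optimizing PageRank with local and global constraints}
For a global budget, \cite{bg} uses a quadratically constrained linear program (QCLP). Put $n_i=|\gE^i\cup\gF^i|$. There are nonnegative variables $u_i$ for $i\in\gV$ and $u^0_{ij},u^1_{ij},\beta^0_{ij},\beta^1_{ij}$ for $(i,j)\in\gF$, where $0$ stands for absent and $1$ for present. A hat marks the flipped state: $\hat u_{ij}$ is $u^0_{ij}$ if $(i,j)\in\gE$ and $u^1_{ij}$ otherwise, and likewise for other letters. With the abbreviation $p_i=u_i-\sum_{(i,j)\in\gF^i}u^0_{ij}$, the program maximizes $r^Tp$ subject to the following constraints, for all nodes and fragile edges:
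\begin{gather}
p_j=(1-\alpha)z_j+\alpha\sum_{i:(i,j)\in\gE\setminus\gF}\frac{u_i}{n_i}+\alpha\sum_{i:(i,j)\in\gF}u^1_{ij},\label{eq:flow}\\
u^0_{ij}+u^1_{ij}=\frac{u_i}{n_i},\qquad \sum_{(i,j)\in\gF^i}\hat u_{ij}\le b_i\frac{u_i}{n_i},\label{eq:local}\\
u^0_{ij}\beta^1_{ij}=u^1_{ij}\beta^0_{ij}=0,\qquad \beta^0_{ij}+\beta^1_{ij}=1,\qquad \sum_{(i,j)\in\gF}\hat\beta_{ij}\le B.\label{eq:global}
\end{gather}
The reformulation-linearization technique (RLT) \cite{sherali} relaxes a constraint $a\beta=0$ with $a,\beta\in[0,1]$ as follows. It requires the four products of $a$ or $1-a$ with $\beta$ or $1-\beta$ to be nonnegative, and replaces $a\beta$ by $0$ in each.

\begin{proposition}[{\cite[Propositions~2 and~3]{bg}}]\label{prop:global}
(i) The vectors $p$ of the feasible points are exactly the vectors $\pi_W(z)$ of the admissible policies. In particular, the QCLP and Problem~\ref{prob} have the same optimum. Moreover $p_i=(1-k_i/n_i)u_i$, where $k_i$ counts the edges of $\gF^i$ with $u^0_{ij}>0$.

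(ii) Let $\bar u_i>0$ be upper bounds for $u_i$ on the feasible set. Given Eq.~\ref{eq:local} and $u_i\le\bar u_i$, the RLT relaxation of Eq.~\ref{eq:global}, with $\beta$ eliminated, is the single inequality $\sum_{(i,j)\in\gF}n_i\hat u_{ij}/\bar u_i\le B$.
\end{proposition}

\textbf{Key idea.}
The quantity $u_i/n_i$ is the PageRank of $i$ divided by its perturbed degree. Under this substitution Eq.~\ref{eq:flow} is the PageRank equation (Sec.~\ref{app:global}). The relaxation in (ii) is a linear program whose optimum is at least that of Problem~\ref{prob}, so it bounds the worst-case margin from below.

\section{Conclusion}
Both the exactness and the efficiency of the certificate of \cite{bg} follow from one identity comparing two perturbed graphs. The resulting step count depends only on the threat model and the damping factor, and its linear growth in the number of fragile edges is necessary. We have not determined the best dependence on the budgets.

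\begin{thebibliography}{99}
\small
\bibitem{asadi} A.~Asadi, K.~Chatterjee, E.~Goharshady, M.~Karrabi, A.~Montaseri, and C.~Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.
\bibitem{bg} A.~Bojchevski and S.~G\"unnemann. Certifiable robustness to graph perturbations. In \emph{NeurIPS}, 2019. arXiv:1910.14356.
\bibitem{csaji} B.~C. Cs\'aji, R.~M. Jungers, and V.~D. Blondel. PageRank optimization by edge selection. \emph{Discrete Applied Mathematics}, 169, 2014. arXiv:0911.2280.
\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13:492--498, 1967.
\bibitem{fercoq} O.~Fercoq, M.~Akian, M.~Bouhtou, and S.~Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. \emph{IEEE Transactions on Automatic Control}, 58, 2013. arXiv:1011.2348.
\bibitem{hansen} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{Journal of the ACM}, 60, 2013.
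\bibitem{hollanders} R.~Hollanders, J.-C. Delvenne, and R.~Jungers. Policy iteration is well suited to optimize PageRank. arXiv:1108.3779, 2011.
\bibitem{howard} R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.
\bibitem{klicpera} J.~Klicpera, A.~Bojchevski, and S.~G\"unnemann. Predict then propagate: Graph neural networks meet personalized PageRank. In \emph{ICLR}, 2019.
\bibitem{puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{scherrer} B.~Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. \emph{Mathematics of Operations Research}, 41, 2016. arXiv:1306.0386.
\bibitem{schuchardt} J.~Schuchardt, Y.~Scholten, and S.~G\"unnemann. Provable adversarial robustness for group equivariant tasks: Graphs, point clouds, molecules, and more. arXiv:2312.02708, 2023.
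\bibitem{sherali} H.~D. Sherali and C.~H. Tuncbilek. A reformulation-convexification approach for solving nonconvex quadratic programming problems. \emph{Journal of Global Optimization}, 7, 1995.
\bibitem{tseng} P.~Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \emph{Operations Research Letters}, 9, 1990.
\bibitem{ye} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Mathematics of Operations Research}, 36, 2011.
\bibitem{zhong} H.~Zhong and Y.~Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
\bibitem{zugner} D.~Z\"ugner, A.~Akbarnejad, and S.~G\"unnemann. Adversarial attacks on neural networks for graph data. In \emph{KDD}, 2018.
\end{thebibliography}

\section{Appendix}
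\subsection{Proof for local budgets}\label{app:main}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $l^W(S)$ for the total score of a set $S\subseteq\gF$. The number $\mu_i=(x^W_i-r_i)/\alpha=(P_Wx^W)_i$ is the mean value of the out-neighbors of $i$ in $G_W$. Consider the sum of $x^W_j-\mu_i$ over the out-neighbors $j$ of $i$ in $G_U$. It equals the same sum in the clean graph plus $l^W(U^i)$, and it vanishes for $U=W$. It is therefore $l^W(U^i)-l^W(W^i)$, and dividing it by $d_i^U$ gives $(P_Ux^W-P_Wx^W)_i$. Subtracting $x^W=r+\alpha P_Wx^W$ from $x^U=r+\alpha P_Ux^U$, we obtain
\begin{equation}\label{eq:id}
(I-\alpha P_U)(x^U-x^W)=h^{W,U},
\qquad\text{where}\quad
h^{W,U}_i=\alpha\,\frac{l^W(U^i)-l^W(W^i)}{d_i^U}.
\end{equation}
Let $W_+$ be the policy that the algorithm computes from $W$. It is admissible, it depends only on $x^W$, and it maximizes every numerator in Eq.~\ref{eq:id} over the admissible $U$.

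\medskip
\textbf{(a) Optimality.}
If $W$ is admissible then $h^{W,W_+}\ge0$, so Eq.~\ref{eq:series} gives
\begin{equation}\label{eq:up}
x^{W_+}-x^W\ge h^{W,W_+}\ge0.
\end{equation}
Thus the values of $W_1,W_2,\dots$ never decrease. As there are finitely many policies, the values become constant, and the algorithm stops at an admissible policy $W_*$ that is its own successor. Write $x^*$ for its value. For every admissible $U$ we have $h^{W_*,U}\le0$, hence $x^U\le x^*$ by Eq.~\ref{eq:series}. So $W_*$ is optimal for every $z$.

\medskip
\textbf{(b) The error contracts.}
Put $\rho=2b+1$, and let $d_i\ge1$ be the least out-degree of $i$ under an admissible policy. Every admissible $W$ satisfies
\begin{equation}\label{eq:deg}
d_i\le d_i^W\le d_i+2b\le\rho d_i.
\end{equation}
For such a $W$ define the error $\varepsilon(W)=\|x^*-x^W\|$, and put $y=x^*-x^W$ and $y_+=x^*-x^{W_+}$. Both vectors are nonnegative. The maximality of the numerators for $W_+$, together with Eqs.~\ref{eq:deg} and~\ref{eq:up}, gives
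\[
y-\alpha P_{W_*}y=h^{W,W_*}\le\rho\,h^{W,W_+}\le\rho\,(y-y_+).
\]
Hence $\rho y_+\le(\rho-1)y+\alpha P_{W_*}y$, and taking norms yields
\begin{equation}\label{eq:rate}
\varepsilon(W_+)\le(1-1/\kappa)\,\varepsilon(W).
\end{equation}

\medskip
\textbf{(c) The error has at most $m$ scales.}
Write $l=l^{W_*}$. Fix a node $i$, put $S=W_*^i$, and let $\lambda$ be the largest of $0$ and the scores in $\gF^i\setminus S$. Since $W_*$ is its own successor, the scores in $S$ are at least $\lambda$, and $\lambda>0$ forces $|S|=b_i$. For an admissible $W$ with $T=W^i$ we have
\begin{equation}\label{eq:pen}
l(S)-l(T)=\sum_{f\in S\sd T}|l_f-\lambda|+(|S|-|T|)\,\lambda.
\end{equation}
Call the nonzero numbers among $\lambda$ and $|l_f-\lambda|$, $f\in\gF^i$, the \emph{penalties} of $i$. There are at most $|\gF^i|$ of them, because $\lambda$ is either zero or a score. The right side of Eq.~\ref{eq:pen} is a sum of at most $2b$ penalties, with repetition allowed. Indeed, if $\lambda=0$ there are at most $|S\sd T|\le2b$ terms. If $\lambda>0$ then $|S|\ge|T|$, and there are at most $|S\sd T|+|S|-|T|=2|S\setminus T|\le2b$ terms.

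Multiply the penalties of each node $i$ by $\alpha/d_i$ and collect the results in a set $C$. It does not depend on $W$, and $|C|\le m$. By Eq.~\ref{eq:id}, the $i$-th entry of $g=(I-\alpha P_W)(x^*-x^W)=-h^{W_*,W}$ is a sum of at most $2b$ elements of $C$, multiplied by $d_i/d_i^W\in[1/\rho,1]$. If $\varepsilon(W)>0$ then $g\ne0$, and we let $c$ be the largest element occurring in any of these sums. Eq.~\ref{eq:series} gives
\[
\frac c\kappa<\frac c\rho\le\|g\|\le\varepsilon(W)\le\frac{\|g\|}{1-\alpha}\le\frac{2bc}{1-\alpha}<\kappa c.
\]

So every nonzero error lies in one of the intervals $(c/\kappa,\kappa c)$ with $c\in C$. By Eq.~\ref{eq:rate}, any $L=\lceil2\kappa\ln\kappa\rceil$ consecutive steps multiply the error by at most $e^{-L/\kappa}\le\kappa^{-2}$. Each interval therefore contains at most $L$ terms of the nonincreasing sequence $\varepsilon(W_1),\varepsilon(W_2),\dots$. Unless the algorithm has already stopped, $W_{mL+1}$ and $W_{mL+2}$ both have value $x^*$. Their successors then coincide, and the algorithm stops at $k=mL+3$.
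\end{proof}

\subsection{Lower bound on the number of iterations}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take nodes $s,0,1,\dots,m$. In the clean graph every node, including $s$, has a single outgoing edge, which is fixed and leads to $s$. The fragile edges are $(i,i-1)$ for $1\le i\le m$. Put $r_s=0$, $r_0=1$ and $r_i=-\eta$ for $i\ge1$, where $\eta=(\alpha/2)^m/4$.

Under every policy $x_s=0$ and $x_0=1$. The score of $(i,i-1)$ is $x_{i-1}$ if the edge is currently absent and $x_{i-1}/2$ if it is present. The edge is thus selected exactly when $x_{i-1}>0$. Suppose that $W_k=\{(i,i-1):1\le i\le k\}$, as holds for $k=0$. For $1\le i\le k$ we have $x_i=\frac\alpha2x_{i-1}-\eta$, so $x_i\ge(\alpha/2)^i-2\eta>0$. For $i>k$ we have $x_i=-\eta<0$. Each iteration therefore adds exactly the next edge until $W_m=\gF$, and the algorithm stops at $k=m+1$.
\end{proof}

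\subsection{Proof for local and global budgets}\label{app:global}
\begin{proof}[Proof of Proposition~\ref{prop:global}]
(i) Say that $u$ \emph{follows} an admissible policy $W$ if $(u^0_{ij},u^1_{ij})$ equals $(0,u_i/n_i)$ for the fragile edges present in $G_W$ and $(u_i/n_i,0)$ for the others. In that case $p_i=d_i^Wu_i/n_i=(1-k_i/n_i)u_i$. Eq.~\ref{eq:flow} then reads $p=(1-\alpha)z+\alpha P_W^Tp$, which holds exactly when $p=\pi_W(z)$.

Given an admissible $W$, put $u_i=n_i\pi_W(z)_i/d_i^W$, let $u$ follow $W$, and let $\beta^0_{ij},\beta^1_{ij}$ indicate the state of $(i,j)$ in $G_W$. Then $p=\pi_W(z)$ and all constraints hold.

Conversely, take a feasible point and put $W=\{(i,j)\in\gF:\hat u_{ij}>0\}$. By Eq.~\ref{eq:global}, at most one of $u^0_{ij},u^1_{ij}$ is nonzero. Each $(i,j)\in W$ therefore has $\hat u_{ij}=u_i/n_i>0$ and $\hat\beta_{ij}=1$, so the two budget inequalities give $|W^i|\le b_i$ and $|W|\le B$. Moreover $u$ follows $W$, including at nodes with $u_i=0$. Hence $p=\pi_W(z)$.

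(ii) For $s\in\{0,1\}$ put $a^s_{ij}=n_iu^s_{ij}/\bar u_i$, so that $a^0_{ij}+a^1_{ij}=u_i/\bar u_i\le1$. Of the four RLT inequalities for $a\beta=0$, only $a+\beta\le1$ does not follow from nonnegativity. As $\beta^0_{ij}+\beta^1_{ij}=1$, the two quadratic constraints become $a^0_{ij}\le\beta^0_{ij}$ and $a^1_{ij}\le\beta^1_{ij}$. The least $\hat\beta_{ij}$ that they permit is $\hat a_{ij}$, and this choice satisfies both because $a^0_{ij}+a^1_{ij}\le1$. So a feasible $\beta$ exists exactly when $\sum_{(i,j)\in\gF}\hat a_{ij}\le B$.
\end{proof}

\end{document}
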